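\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\def\bbC{\mathbb{C}}
\def\mB{\mathcal{B}}
\def\mC{\mathcal{C}}
\def\mF{\mathcal{F}}
\def\mG{\mathcal{G}}
\def\mN{\mathcal{N}}
\def\mR{\mathcal{R}}
\def\mT{\mathcal{T}}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\eps{\epsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Low Rank Tensor Approximations without Eigenvalue Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

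\subjclass[2020]{15A69, 15A27, 65F99}
\keywords{tensor, approximation, border rank, generating polynomial,
commuting matrices}

\begin{abstract}
The known guarantees for efficient low rank tensor approximation
deteriorate when the rank-$1$ terms become nearly dependent or diverge.
We give a generating polynomial method whose guarantee involves neither
the decomposing vectors nor any eigenvalue gap. In a neighborhood of every
tensor of border rank $r$ that passes two matrix rank tests, it finds a
rank-$r$ approximation whose error is arbitrarily close to the global
infimum. The cost is polynomial, and the radius of the neighborhood is
polynomial in two singular values. If the generating matrices have a
nonderogatory combination, the rank-$1$ terms can be chosen to grow only like
the reciprocal of the tolerance.
\end{abstract}

\maketitle

\section{Introduction}

Fix an order $m\ge 3$, dimensions $n_1,\ldots,n_m\ge2$ and an integer
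$r\ge2$. A tensor $\mY\in\bbC^{n_1\times\cdots\times n_m}$ has rank at most
$r$ if
\begin{equation}\label{eq:cp}
\mY=\sum_{s=1}^r u^{s,1}\otimes\cdots\otimes u^{s,m},
\qquad u^{s,j}\in\bbC^{n_j}.
\end{equation}
We call $U^{(j)}=[u^{1,j}\ \cdots\ u^{r,j}]$ the decomposing matrices.
The closure of the set of such tensors is denoted by $\sigma_r$, and its
members are said to have border rank at most $r$. Given a tensor $\mF$, the
low rank approximation problem asks for a tensor \eqref{eq:cp} whose
Hilbert--Schmidt distance to $\mF$ is close to
\[
\opt(\mF):=\inf_{\rank\mY\le r}\|\mF-\mY\|=\min_{\mY\in\sigma_r}\|\mF-\mY\|.
\]
The infimum need not be attained. In that case the rank-$1$ terms of every
minimizing sequence diverge, and a nearest point of $\sigma_r$ is called a
weak solution \cite{dSL}. We refer to \cite{Steg} for numerical work on
diverging terms.

Nie, Wang and Zheng \cite{NWZ} approach the problem through generating
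polynomials, which were introduced in \cite{Nie14,Nie17}. Their main result
\cite[Theorem~5.2]{NWZ} concerns a tensor $\mX$ of rank $r$. It assumes that
certain submatrices of flattenings of $\mX$ have rank $r$, and that a linear
combination of its generating matrices has $r$ distinct eigenvalues. It also
imposes two conditions on leading entries of the decomposing vectors. If
$\eps=\|\mF-\mX\|$ is sufficiently small, their algorithm has error
$O(\eps)$. Neither the constant nor the admissible size of $\eps$ is
specified, and the estimate is not uniform when two eigenvalues merge
(see Example~\ref{ex:fail}).

Other perturbation results have a similar limitation. The analyses of
simultaneous diagonalization in \cite{BCMV,GVX} depend on the conditioning
of the decomposing matrices. The Gauss--Newton analysis in \cite{BV} depends
on the condition number of the decomposition. The neighborhoods in
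\cite{EDL} consist of tensors that have a best rank-$r$ approximation. The
recent algorithms in \cite{DWW,KMW,Sivan} reach larger ranks, but their
input is an exact sum of $r$ terms. The general method in \cite{SWZ} needs
either time exponential in $r$ or a larger output rank. Set aside the
formats, such as $n_1\times n_2\times2$, in which $\sigma_r$ is described by
ranks of flattenings alone. Then we know of no polynomial time guarantee
that stays uniform as the terms diverge.

\subsection*{Contributions}
We prove such a guarantee. Let $\mX\in\sigma_r$ with $\|\mX\|\le1$. It need
not have rank $r$. Let $\alpha$ be the least singular value of the
flattening submatrices used in \cite{NWZ}. Let $\gamma$ be a singular value
of the linearized commutation equations of the generating matrices
(Definition~\ref{def:reg}). Suppose both are positive, and put
$K=n_1\cdots n_m/(\alpha\gamma)$. Below, $C$ depends only on $m$.

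First, we replace quasi-optimality by optimality, in a quantified
neighborhood. If $\|\mF-\mX\|\le K^{-C}$, then the weak solution is unique.
For every $\tau\in(0,1)$, we compute a sum $\mX^{out}$ of $r$ rank-$1$
tensors with
\[
\|\mF-\mX^{out}\|\le\opt(\mF)+\tau .
\]
The expected cost is polynomial in $n_1\cdots n_m$ and linear in
$\log(K/\tau)$. This is Theorem~\ref{thm:main}. Its hypotheses follow from
those of \cite[Theorem~5.2]{NWZ} and are strictly weaker.

Second, we show that the eigenvalue gap can be replaced by the distance
$\delta$ from a combination of generating matrices to the derogatory
matrices. For a Jordan block the gap is zero, while $\delta\ge2/r$. The key
estimate is Theorem~\ref{thm:corona}: the conditioning of the commutant of a
matrix is polynomially equivalent to this distance, with an exponent that
does not depend on $r$. We prove it by solving a $\bar\partial$ equation. As
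a result, the radius is $r^{-O(1)}$ on families whose decomposing matrices
are arbitrarily ill conditioned (Example~\ref{ex:cyc}).

Third, when $\delta>0$, the terms of $\mX^{out}$ can be chosen with norms at
most $(n_1\cdots n_m/(\alpha\delta))^{C}/\tau$ (Theorem~\ref{thm:bounded}).
No smaller power of $1/\tau$ works for all $r$.

The range of ranks is that of \cite[Theorem~5.2]{NWZ}. We do not enlarge it.

Several ingredients are known. The link between border rank and limits of
simultaneously diagonalizable matrices goes back to \cite{Str}; see also
\cite{LM}. Commuting matrices with a nonderogatory member are known to be
such limits \cite{OV}. Conditions of this kind are used in \cite{GKO} to
bound orders of degeneration for exactly given tensors. Our refinement step
is a constrained Gauss--Newton iteration, similar to the one in \cite{SS}.
The bound on the terms uses the Gaussian regularization theorem of
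\cite{BKMS}.

Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:gp} describes
$\sigma_r$ locally by generating matrices. Section~\ref{sec:nd} treats
nonderogatory matrices. Section~\ref{sec:TA} contains the algorithm and its
error analysis. Examples and conclusions are in Sections~\ref{sec:ex}
and~\ref{sec:con}.

\section{Preliminary}\label{sec:pre}

\subsection*{Notation}
We put $N=n_1\cdots n_m$. The norm $\|\cdot\|$ of a vector, matrix, tensor
or tuple is the Hilbert--Schmidt norm. For a linear map $A$, we write
$\|A\|_2$ for its operator norm, $s_k(A)$ for its $k$th largest singular
value, and $A^\dagger$ for its pseudoinverse. For square matrices,
$\ad_ZX=[Z,X]=ZX-XZ$. The derivative of a holomorphic map $f$ is $f'$.

As in \cite{NWZ,KMW}, computations are exact. We count arithmetic
operations, comparisons, random samples, and eigenvalue or singular value
decompositions of matrices of size $N^{O(1)}$.

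\subsection{Commuting matrices}
For a tuple $M=(M_1,\ldots,M_d)$ of $r\times r$ matrices, let
\[
c(M)=\big([M_a,M_b]\big)_{a<b},\qquad
c'(M)H=\big([M_a,H_b]-[M_b,H_a]\big)_{a<b}.
\]
The derivative $c'(M)$ is linear in $M$. Since
$\|c'(M)H\|^2\le 8\sum_{a\ne b}\|M_a\|^2\|H_b\|^2$,
\begin{equation}\label{eq:cprime}
\|c'(M)\|_2\le3\|M\|.
\end{equation}
Let $\mC$ be the closure of the set of simultaneously diagonalizable tuples.
This set is parametrized by an eigenbasis and $d$ diagonal matrices. Hence
$\mC$ is an irreducible variety of dimension $r^2-r+dr$. Its codimension is
\[
q:=(d-1)(r^2-r).
\]
As $c$ vanishes on $\mC$, the rank of $c'(M)$ is at most $q$ for $M\in\mC$.

\begin{definition}\label{def:reg}
For $M\in\mC$, let $\gamma(M)=\min\{1,s_q(c'(M))\}$, with $\gamma(M)=1$ if
$d=1$. The tuple $M$ is \emph{regular} if $\gamma(M)>0$.
\end{definition}

Thus $M$ is regular when it is a smooth point of the scheme of commuting
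matrices; see \cite{JS} for the geometry of this scheme.

Let $\lambda_1,\ldots,\lambda_r$ be the eigenvalues of $M_1$, and let
$\Delta(M)=\prod_{s<t}(\lambda_s-\lambda_t)^2$. This is an integer
polynomial in the entries of $M_1$. The set
$\mC^\circ=\{M: c(M)=0,\ \Delta(M)\neq0\}$ is a dense subset of $\mC$.
For any tuple with $\Delta(M)\ne0$, define
\begin{equation}\label{eq:D}
P_s=\prod_{t\ne s}\frac{M_1-\lambda_tI}{\lambda_s-\lambda_t},\qquad
D(M)=\Big(\sum_{s=1}^r\tr(P_sM_a)P_s\Big)_{a=1}^d .
\end{equation}
The $P_s$ are the eigenprojectors of $M_1$. The tuple $D(M)$ is
simultaneously diagonalizable, and $D(M)=M$ on $\mC^\circ$.

\subsection{Splitting of eigenvalues}
We need two ways to separate eigenvalues by a small perturbation. The first
applies to a single matrix.

\begin{theorem}[{\cite[Theorem~1.5]{BKMS}}]\label{thm:BKMS}
Let $A\in\bbC^{r\times r}$ with $\|A\|_2\le1$, and let $0<t<1$. Let $E$ have
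independent centered complex Gaussian entries of variance $1/r$. Let
$\lambda_s$ and $P_s$ be the eigenvalues and eigenprojectors of $A+tE$. For
every open set $S\subseteq\bbC$,
\[
\mathbb E\sum_{\lambda_s\in S}\|P_s\|^2\le
\frac{r^2}{\pi t^2}\operatorname{area}(S).
\]
\end{theorem}

The second is much cruder, but it holds everywhere on $\mC$.

\begin{lemma}\label{lem:disc}
Let $\ell\ge1$ be an integer and let $M\in\mC$ satisfy $\|M\|\le2^\ell$.
There is $M^+\in\mC$ with $\|M^+-M\|\le2^{-\ell}$ and
$\log_2(1/|\Delta(M^+)|)\le\ell\,2^{(dr)^{O(1)}}$.
\end{lemma}

\begin{proof}
We use effective quantifier elimination \cite[Theorem~14.16]{BPR}. Consider
a formula with one free variable and two blocks of at most $k$ quantified
real variables. Suppose its polynomials have degrees at most $e\ge2$ and
integer coefficients of at most $b$ bits. Then it is equivalent to a
quantifier-free formula whose polynomials have integer coefficients of at
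most $b\,e^{O(k^2)}$ bits.

Let $\mathcal A$ be the set of points of $\mC^\circ$ with norm at most
$2^{\ell+1}$. Let $I$ be the set of real $t$ such that every point of
$\mathcal A$ is within $2^{-\ell-1}$ of a tuple $M^+$ with $c(M^+)=0$ and
$|\Delta(M^+)|^2\ge t$. The set $I$ is a half-line that is bounded above. It
contains a positive number, because $\mathcal A$ has a finite
$2^{-\ell-1}$-net made of its own points. It is defined by a formula as
above, with $k=2dr^2$, $e=2r^2$ and $b=O(\ell)+(dr)^{O(1)}$. So $t_0=\sup I$
is a positive root of a nonzero integer polynomial whose coefficients have
$\ell\,2^{(dr)^{O(1)}}$ bits. Cauchy's root bound gives
$\log_2(1/t_0)\le\ell\,2^{(dr)^{O(1)}}$. Finally, $t_0/2\in I$, and $M$ is
within $2^{-\ell-1}$ of a point of $\mathcal A$. The resulting $M^+$ lies in
$\mC^\circ$.
\end{proof}

\section{Generating Matrices}\label{sec:gp}

For a tensor $\mY$ and a label $\imath=(i_3,\ldots,i_m)$, let
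$Y_\imath=\mY_{:,:,i_3,\ldots,i_m}$ be the corresponding $n_1\times n_2$
slice. For $j\ge3$, place the slices with $i_j=k$ side by side in
lexicographic order, and call the resulting matrix $\widetilde B_{j,k}[\mY]$.
It has $N_j=n_2\cdots n_m/n_j$ columns. We assume
$r\le\min(n_1,N_3,\ldots,N_m)$, and we let $B_{j,k}[\mY]$ consist of the
first $r$ rows of $\widetilde B_{j,k}[\mY]$. The matrix $B_{j,1}[\mY]$ is
the transpose of the matrix $A[\mY,j]$ in \cite{NWZ}.

A tuple $M=(M_{j,k})$ of $r\times r$ matrices is called a tuple of
\emph{generating matrices} for $\mY$ if
\begin{equation}\label{eq:gen}
M_{j,k}\,B_{j,1}[\mY]=B_{j,k}[\mY],\qquad 3\le j\le m,\quad 2\le k\le n_j .
\end{equation}
In the terminology of \cite{NWZ}, this says that the forms
$\sum_{l}(M_{j,k})_{il}\,x_{1,l}x_{j,1}-x_{1,i}x_{j,k}$ are generating
polynomials. The tuple has $d=\sum_{j\ge3}(n_j-1)$ members. We also label
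them by $a=1,\ldots,d$, and we set $M_{j,1}=I$.

\subsection{Coordinates for tensors of low border rank}
Consider the affine space of triples $\theta=(U,V,M)$, where
$U\in\bbC^{n_1\times r}$ has top block $I_r$, $V\in\bbC^{r\times n_2}$, and
$M$ is any tuple. Let $\Phi(\theta)$ be the tensor with slices
\[
\Phi(\theta)_\imath=U\,M_{3,i_3}\cdots M_{m,i_m}\,V .
\]
Suppose $M_{j,k}=\sum_s\lambda_{j,k,s}P_s$, where $P_s=p_sq_s^T$ and
$q_s^Tp_t$ is $1$ for $s=t$ and $0$ otherwise. Then
\begin{equation}\label{eq:terms}
\Phi(\theta)=\sum_{s=1}^r Up_s\otimes V^Tq_s\otimes v^{s,3}\otimes\cdots
\otimes v^{s,m},\qquad v^{s,j}=(1,\lambda_{j,2,s},\ldots,\lambda_{j,n_j,s}).
\end{equation}

To go back from tensors to triples, fix matrices $Q_j\in\bbC^{N_j\times r}$.
Let $\Omega$ be the open set of tensors $\mY$ for which every
$B_{j,1}[\mY]Q_j$ is invertible. On $\Omega$ define the holomorphic map
$\mG(\mY)=(U,V,M)$ by
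\begin{equation}\label{eq:G}
\begin{gathered}
U=\widetilde B_{3,1}[\mY]Q_3\,(B_{3,1}[\mY]Q_3)^{-1},\qquad
V=\mY_{1:r,:,1,\ldots,1},\\
M_{j,k}=B_{j,k}[\mY]Q_j\,(B_{j,1}[\mY]Q_j)^{-1}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:chart}
Let $\mathcal Z$ be the set of triples $(U,V,M)$ with $M\in\mC$.
\begin{enumerate}
\item[(a)] If $\theta=(U,V,M)\in\mathcal Z$, then $\Phi(\theta)\in\sigma_r$
and $M$ is a tuple of generating matrices for $\Phi(\theta)$. If also
$\Phi(\theta)\in\Omega$, then $\mG(\Phi(\theta))=\theta$.
\item[(b)] If $\mY\in\sigma_r\cap\Omega$, then $\mG(\mY)\in\mathcal Z$ and
$\Phi(\mG(\mY))=\mY$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inclusion follows from \eqref{eq:terms} and continuity. The matrices
commute, so $M_{j,k}$ can be moved to the front of each product. This gives
\eqref{eq:gen}. Also $\widetilde B_{3,1}=UB_{3,1}$. Substitution in
\eqref{eq:G} returns $\theta$.

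(b) By continuity we may assume that $\mY$ has a decomposition
\eqref{eq:cp}. Let $S$ be the top $r\times r$ block of $U^{(1)}$, and let
$L_{j,k}$ be the diagonal matrix formed from row $k$ of $U^{(j)}$. The
matrix $B_{j,1}[\mY]$ has the left factor $SL_{j,1}$, so $S$ and $L_{j,1}$
are invertible. Rescale the vectors so that $L_{j,1}=I$ for $j\ge3$. Then
$\mY=\Phi(\theta)$ for
\[
\theta=\big(U^{(1)}S^{-1},\ S(U^{(2)})^T,\ (SL_{j,k}S^{-1})\big)\in\mathcal Z,
\]
and $\theta=\mG(\mY)$ by (a).
\end{proof}

In particular, suppose $\mX\in\sigma_r$ and all $B_{j,1}[\mX]$ have rank
$r$. Then $\mX$ has exactly one tuple of generating matrices. We denote it
by $M[\mX]$. It belongs to $\mC$.

\subsection{Local equations}
The system $c(M)=0$ is overdetermined, and in general it has solutions
outside $\mC$. Near a regular tuple, $q$ computable equations describe $\mC$
exactly. Given a tuple $\widehat M$, let $W$ be obtained from
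$c'(\widehat M)$ by keeping its $q$ largest singular values. Put
\begin{equation}\label{eq:h}
\mT=\ker W,\qquad \mN=\mT^\perp,\qquad h(M)=W^\dagger c(M)\in\mN .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\mN$. If $d=1$, then $\mN=0$
and $h=0$.

\begin{lemma}\label{lem:local}
Let $M^0\in\mC$ be regular, let $\gamma=\gamma(M^0)$, and suppose
$\|\widehat M-M^0\|\le\gamma/100$. Let
\[
\mB=\{M^0+x+y:\ x\in\mT,\ y\in\mN,\ \|x\|<\gamma/40,\ \|y\|<\gamma/40\}.
\]
\begin{enumerate}
\item[(a)] The derivative $h'$ has Lipschitz constant at most $4/\gamma$.
For $M\in\mB$, the restriction of $h'(M)$ to $\mN$ has an inverse of norm
at most $4/3$.
\item[(b)] We have $\mC\cap\mB=\{M\in\mB: h(M)=0\}$. This set is the graph
$y=\varphi(x)$ of a holomorphic map on $\{\|x\|<\gamma/40\}$ with Lipschitz
constant at most $1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cprime}, $s_q(W)\ge0.97\gamma$. This gives the Lipschitz bound.
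We have $h'(\widehat M)=\Pi$, and $\|M-\widehat M\|\le0.06\gamma$ on the
closure of $\mB$. So $\|h'(M)-\Pi\|_2\le1/4$ there, which proves (a).

The map $(x,y)\mapsto y-h(M^0+x+y)$ therefore has Lipschitz constant at most
$1/4$, and it vanishes at the origin. For fixed $x$ it is a contraction of
the ball $\|y\|\le\gamma/40$. Its fixed point $\varphi(x)$ satisfies
$\varphi(0)=0$ and has Lipschitz constant at most $1/3$. It is holomorphic
by the implicit function theorem. Thus the zero set of $h$ in $\mB$ is a
connected complex manifold of dimension $\dim\mT=\dim\mC$.

This manifold contains $\mC\cap\mB$. The latter is a nonempty open part of
the irreducible variety $\mC$, so it contains a smooth point of $\mC$. Near
that point the two sets coincide, since their dimensions agree. By the
identity theorem, every polynomial vanishing on $\mC$ vanishes on the whole
manifold. This proves (b).
\end{proof}

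\section{Nonderogatory Generating Matrices}\label{sec:nd}

A matrix $Z\in\bbC^{r\times r}$ is nonderogatory if all its eigenspaces have
dimension one. Equivalently, its commutant $\ker\ad_Z$ has the least
possible dimension $r$. The operator norm distance from $Z$ to the
derogatory matrices is
\[
\delta(Z)=\min_{\zeta\in\bbC}s_{r-1}(\zeta I-Z).
\]
We show that this distance controls how far an almost commuting matrix can
be from the commutant. The proof follows the pattern of H\"ormander's
treatment of the corona problem \cite{Hor}. The Koszul complex used there is
replaced by a form of the Gulliksen--Neg{\aa}rd complex \cite{GN}, whose
exactness we check directly.

\begin{theorem}\label{thm:corona}
For every nonderogatory matrix $Z\in\bbC^{r\times r}$,
\[
\frac{\delta(Z)^3}{2000\,r^2\,\|Z\|_2^2}\ \le\ s_{r^2-r}(\ad_Z)\ \le\
2\delta(Z).
\]
\end{theorem}

\begin{proof}
There is a derogatory matrix $Z+E$ with $\|E\|_2=\delta(Z)$. Then
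$\ad_{Z+E}$ has rank less than $r^2-r$, and $\|\ad_E\|_2\le2\delta(Z)$. This
gives the upper bound.

For the lower bound, scale so that $\|Z\|_2=1$. Then
$\delta:=\delta(Z)\le1$. Given $X$, it suffices to find $Y$ commuting with
$Z$ such that
\begin{equation}\label{eq:goal}
\|X-Y\|\le2000\,r^2\delta^{-3}\,\|[Z,X]\|.
\end{equation}

\emph{Step 1: an exact sequence.}
Put $L=\zeta I-Z$. For a scalar $f$ and $r\times r$ matrices $H,X_0,X_1$,
define
\begin{align*}
\Gamma_\zeta(f,H)&=(fI+LH,\ fI+HL),\\
\Psi_\zeta(X_0,X_1)&=(X_0L-LX_1,\ \tr X_0-\tr X_1).
\end{align*}
Both operators are affine in $\zeta$. We claim that, for every $\zeta$, both
have rank $r^2$, the range of $\Gamma_\zeta$ is $\ker\Psi_\zeta$, and all
their nonzero singular values are at least $\beta:=\delta/(3\sqrt r)$.

Take a singular value decomposition $L=R_0\Sigma R_1^*$. Replace
$X_0,X_1,H$ by $R_0^*X_0R_0$, $R_1^*X_1R_1$, $R_1^*HR_0$. This reduces the
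claim to $L=\diag(l_1,\ldots,l_r)$ with $l_1,\ldots,l_{r-1}\ge\delta$ and
$l_r\ge0$. The operators now split into orthogonal blocks. At a position
$(i,j)$ with $i\neq j$, the block of $\Gamma_\zeta$ is the column
$(l_i,l_j)^T$ and the block of $\Psi_\zeta$ is the row $(l_j,-l_i)$. Both
have norm at least $\delta$, and the column spans the kernel of the row.

For the diagonal positions, define
$Tw=(\sum_iw_i,\ l_1w_1,\ldots,l_rw_r)$ on $\bbC^r$. We have
\[
\|w_{1:r-1}\|\le\|Tw\|/\delta,\qquad
|w_r|\le\|Tw\|+\sqrt r\,\|w_{1:r-1}\|.
\]
Hence $\|Tw\|\ge\beta\|w\|$. Up to the order of coordinates, $\Psi_\zeta$
sends the diagonals $(x,y)$ of $(X_0,X_1)$ to $T(x-y)$. Also,
$\Gamma_\zeta$ sends $g=(f,H_{11},\ldots,H_{rr})$ to $(T^Tg,T^Tg)$. The
kernel of the first map and the range of the second both equal $\{x=y\}$.
The claim follows.

\emph{Step 2: a small holomorphic solution.}
The vector $e=\Psi_\zeta(X,X)=([Z,X],0)$ does not depend on $\zeta$. Put
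\[
u(\zeta)=\Psi_\zeta^\dagger e,\qquad v(\zeta)=(\Psi_\zeta^*)^\dagger u(\zeta).
\]
These functions are smooth because the rank is constant. They satisfy
\[
\Psi_\zeta u=e,\qquad u=\Psi_\zeta^*v,\qquad
\|u\|\le\|e\|/\beta,\qquad\|v\|\le\|e\|/\beta^2.
\]
Apply $\bar\partial=\partial/\partial\bar\zeta$ to the two equations. We get
\[
\Psi_\zeta\,\bar\partial u=0,\qquad
\bar\partial u=(\Psi')^*v+\Psi_\zeta^*\,\bar\partial v,
\]
where $\Psi'(X_0,X_1)=(X_0-X_1,0)$ has norm $\sqrt2$. So $\bar\partial u$ is
the orthogonal projection of $(\Psi')^*v$ onto $\ker\Psi_\zeta$. By Step~1,
the smooth function $\omega=\Gamma_\zeta^\dagger\bar\partial u$ satisfies
\[
\Gamma_\zeta\,\omega=\bar\partial u,\qquad
\|\omega\|\le\sqrt2\,\|e\|/\beta^3.
\]
On the disc $|\zeta|<3$, take the Cauchy transform with respect to area,
\[
w(\zeta)=\frac1\pi\int_{|t|<3}\frac{\omega(t)}{\zeta-t}\,dA(t).
\]
It is smooth and $\bar\partial w=\omega$. Moreover
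$\|w\|\le6\sup\|\omega\|$, since the integral of $1/|\zeta-t|$ over the disc
is at most $6\pi$. On this disc $\|L\|_2\le4$, so
$\|\Gamma_\zeta\|_2\le\sqrt{2(r+16)}\le3\sqrt{2r}$. Therefore
$\tilde u=u-\Gamma_\zeta w$ is holomorphic, $\Psi_\zeta\tilde u=e$, and
\begin{equation}\label{eq:utilde}
\|\tilde u\|\le\big(\beta^{-1}+36\sqrt r\,\beta^{-3}\big)\|e\|
\le1000\,r^2\delta^{-3}\|e\|.
\end{equation}

\emph{Step 3: a commuting matrix.}
Let $(X_0(\zeta),X_1(\zeta))=(X,X)-\tilde u(\zeta)$. These matrices are
holomorphic in $\zeta$, and $X_0L=LX_1$. Integrating over $|\zeta|=2$,
define
\[
Y=\frac1{2\pi i}\oint X_1L^{-1}\,d\zeta=\frac1{2\pi i}\oint L^{-1}X_0\,d\zeta .
\]
We have $L^{-1}Z=ZL^{-1}=\zeta L^{-1}-I$, and the integrals of $X_0$ and
$X_1$ vanish. Hence
\[
YZ=\frac1{2\pi i}\oint\zeta X_1L^{-1}\,d\zeta
=\frac1{2\pi i}\oint\zeta L^{-1}X_0\,d\zeta=ZY .
\]
Finally, $X-Y=\frac1{2\pi i}\oint(X-X_1)L^{-1}d\zeta$, and
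$\|L^{-1}\|_2\le1$ on the circle. So \eqref{eq:utilde} implies
\eqref{eq:goal}.
\end{proof}

For a unit vector $\xi\in\bbC^d$, write $M_\xi=\sum_a\xi_aM_a$.

\begin{corollary}\label{cor:reg}
If $M\in\mC$ and $M_\xi$ is nonderogatory, then $M$ is regular, and
\[
\gamma(M)\ge\min\Big\{1,\ \frac{\delta(M_\xi)^3}{2000\,r^2\|M\|^2}\Big\}.
\]
\end{corollary}

\begin{proof}
We may assume $d\ge2$. Mix the members of the tuple by a $d\times d$ unitary
matrix with first row $\xi$. The components of $c$ are then mixed by its
second exterior power, which is unitary. So the singular values of $c'(M)$
are unchanged, and we may assume $M_\xi=M_1$. Restrict $c'(M)$ to $H_1=0$
and keep only the components $(1,b)$. The result is a direct sum of $d-1$
copies of $\ad_{M_1}$. Thus $s_q(c'(M))\ge s_{r^2-r}(\ad_{M_1})$, and
Theorem~\ref{thm:corona} applies.
\end{proof}

\section{Low Rank Tensor Approximations}\label{sec:TA}

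Our algorithm starts from the least squares generating matrices of
\cite{NWZ}. It first optimizes over $\sigma_r$ in the coordinates
$\theta=(U,V,M)$, which stay bounded when the terms diverge. It computes
eigenvectors only at the end. We regard $h$ as a function of $\theta$
through $M$.

\begin{alg}\label{alg:main}
(Rank-$r$ approximation without eigenvalue gaps.)
\begin{itemize}
\item[Input:] A tensor $\mF$, a rank $r$, and a tolerance $\eta\in(0,1)$.

\item[Step~1] Let $Q_j=B_{j,1}[\mF]^\dagger$ and compute
$\theta_0=\mG(\mF)$ by \eqref{eq:G}. Let $\widehat M$ be its tuple.

\item[Step~2] Compute $\mT$, $\mN$ and $h$ from $\widehat M$ by
\eqref{eq:h}.

\item[Step~3] Let $\ell=\lceil\log_2(1/\eta)\rceil$. For
$t=0,\ldots,\ell-1$, set $\theta_{t+1}=\theta_t+v$, where $v$ solves
\begin{equation}\label{eq:GN}
\min_v\ \|\mF-\Phi(\theta_t)-\Phi'(\theta_t)v\|
\quad\text{subject to}\quad h(\theta_t)+h'(\theta_t)v=0 .
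\end{equation}
Write $\theta_\ell=(U,V,\widetilde M)$.

\item[Step~4] Draw $x$ uniformly from the ball of radius $\eta$ in $\mT$.
Starting at $M^{(0)}=\widetilde M+x$, run Newton's iteration
\[
M^{(k+1)}=M^{(k)}-\big(h'(M^{(k)})|_{\mN}\big)^{-1}h(M^{(k)}).
\]
Stop when $\Delta(M^{(k)})\ne0$ and $\|D(M^{(k)})-\widetilde M\|\le5\eta$.
Let $P_s$ be the projectors in \eqref{eq:D} for $M^{(k)}$, and let
$\lambda_{a,s}=\tr(P_sM^{(k)}_a)$.

\item[Output:] The sum $\mX^{out}$ of $r$ terms given by \eqref{eq:terms}.
\end{itemize}
\end{alg}

\subsection{Approximation error analysis}

The following is our main result. The normalization $\|\mX\|\le1$ only fixes
the scale.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $m$, with the following property.
Let $\mX\in\sigma_r$ with $\|\mX\|\le1$, and assume:
\begin{enumerate}
\item[(i)] $\alpha:=\min_{3\le j\le m}s_r(B_{j,1}[\mX])>0$;
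\item[(ii)] $\gamma:=\gamma(M[\mX])>0$.
\end{enumerate}
Let $K\ge N/(\alpha\gamma)$. Suppose $\eps:=\|\mF-\mX\|\le K^{-C}$ and
$0<\eta\le K^{-C}$. Then $\mF$ has a unique nearest point $\mX^\star$ in
$\sigma_r$. Algorithm~\ref{alg:main} stops with probability one, after an
expected number $N^{O(1)}\log(1/\eta)$ of operations. Its output satisfies
\[
\|\mX^{out}-\mX^\star\|\le K^C\eta,\qquad
\|\mF-\mX^{out}\|\le\opt(\mF)+K^C\eta .
\]
\end{theorem}

\begin{proof}
We write $A\lesssim B$ if $A\le K^{C_1}B$, where $C_1$ depends only on $m$
and not on $C$. Since $K\ge8$, this absorbs constants. We choose $C$ last,
so that the finitely many smallness requirements below hold.

\emph{The setting.}
As $\eps\le\alpha/4$, we have $B_{j,1}[\mF]Q_j=I$ and $\|Q_j\|_2\le2/\alpha$.
On the ball $\|\mY-\mF\|\le\alpha/4$ it follows that
$\|B_{j,1}[\mY]Q_j-I\|_2\le1/2$. So this ball lies in $\Omega$, and $\mG$
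and $\mG'$ have norms $\lesssim1$ on it. Let $\mX^\star$ be any nearest
point of $\sigma_r$ to $\mF$. Put
\[
\mR=\mF-\mX^\star,\qquad \theta^0=\mG(\mX),\qquad
\theta^\star=\mG(\mX^\star).
\]
Denote the tuples of these triples by $M^0=M[\mX]$ and $M^\star$. We have
$\|\mR\|\le\eps$. So $\theta_0,\theta^0,\theta^\star$ are at mutual
distances $\lesssim\eps$. In particular, Lemma~\ref{lem:local} applies, and
all tuples at distance $\lesssim\eps+\eta$ from $M^0$ that occur below lie
in $\mB$. By Lemma~\ref{lem:chart}, $h(\theta^\star)=0$ and
$\Phi(\theta^\star)=\mX^\star$. Each slice of $\Phi$ is a product of $m$
matrices, and $h$ is quadratic. Hence the first two derivatives of $\Phi$
and $h$ have norms $\lesssim1$ on the unit ball about $\theta^0$.

We claim that for all $\theta$ with $\|\theta-\theta^0\|\lesssim\eps$ and
all directions $v$,
\begin{equation}\label{eq:inj}
\|v\|\lesssim\|\Phi'(\theta)v\|+\|h'(\theta)v\|.
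\end{equation}
First take $\theta=\theta^0$. By Lemma~\ref{lem:local}(a), $v=v_1+v_2$ with
$h'(\theta^0)v_1=0$ and $\|v_2\|\le\frac43\|h'(\theta^0)v\|$. By
Lemma~\ref{lem:local}(b), $v_1$ is tangent to $\mathcal Z$. Differentiating
the identity $\mG\circ\Phi=\mathrm{id}$ along $\mathcal Z$ gives
$v_1=\mG'(\mX)\Phi'(\theta^0)v_1$. So
$\|v_1\|\lesssim\|\Phi'(\theta^0)v\|+\|v_2\|$, which proves \eqref{eq:inj}
at $\theta^0$. Moving to $\theta$ changes the right side by
$\lesssim\eps\|v\|$. For large $C$ this is absorbed by the left side, and
the claim follows.

Since $\Phi(\mathcal Z)\subseteq\sigma_r$, the point $\theta^\star$
minimizes $\|\mF-\Phi(\theta)\|$ on $\mathcal Z$. Therefore
\begin{equation}\label{eq:orth}
\mR\perp\Phi'(\theta^\star)\ker h'(\theta^\star).
\end{equation}

\emph{Analysis of Step 3.}
Suppose $e_t:=\|\theta_t-\theta^\star\|\le e_0$, and recall that
$e_0\lesssim\eps$. Put $J=\Phi'(\theta_t)$ and $H=h'(\theta_t)$. Problem
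\eqref{eq:GN} is feasible by Lemma~\ref{lem:local}(a), and its solution is
unique by \eqref{eq:inj}. In terms of $w=\theta_{t+1}-\theta^\star$, it
minimizes $\|\mR+g-Jw\|$ subject to $Hw=f$, where
\[
f=h(\theta^\star)-h(\theta_t)-H(\theta^\star-\theta_t),\qquad
g=\Phi(\theta^\star)-\Phi(\theta_t)-J(\theta^\star-\theta_t).
\]
Both remainders have norms $\lesssim e_t^2$. Write $w=w_1+w_2$, with
$w_1=(H|_{\mN})^{-1}f$ and $w_2\in\ker H$. The normal equations give
\[
\|Jw_2\|^2=\langle\mR+g-Jw_1,\ Jw_2\rangle .
\]
We have $\|h'(\theta^\star)w_2\|\lesssim e_t\|w_2\|$. By
Lemma~\ref{lem:local}(a), the distance from $w_2$ to
$\ker h'(\theta^\star)$ is $\lesssim e_t\|w_2\|$. Also
$\|J-\Phi'(\theta^\star)\|_2\lesssim e_t$. So \eqref{eq:orth} yields
$|\langle\mR,Jw_2\rangle|\lesssim\eps e_t\|w_2\|$. With \eqref{eq:inj} we
obtain
\[
\|w_2\|^2\lesssim\|Jw_2\|^2\lesssim(\eps e_t+e_t^2)\|w_2\|.
\]
Thus $e_{t+1}\lesssim\eps e_t$, and $e_{t+1}\le e_t/2$ for large $C$. By
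induction,
\begin{equation}\label{eq:close}
\|\theta_\ell-\theta^\star\|\le2^{-\ell}e_0\le\eta .
\end{equation}
If the iteration is continued, it converges to $\theta^\star$. It does not
depend on the choice of $\mX^\star$, so $\mX^\star$ is unique.

\emph{Accuracy of Step 4.}
When Step~4 stops, the triple $(U,V,D(M^{(k)}))$ is within $6\eta$ of
$\theta^\star$. Its image under $\Phi$ is $\mX^{out}$. Hence
$\|\mX^{out}-\mX^\star\|\lesssim\eta$, and both error bounds follow.

\emph{Cost of Step 4.}
For $x\in\mT$ with $\|x\|<6\eta$, Lemma~\ref{lem:local}(b) gives a unique
point $M(x)$ of $\mC\cap\mB$ in $\widetilde M+x+\mN$. It depends
holomorphically on $x$. For $\|x\|\le\eta$, the $\mT$-components of $M(x)$
and $M^\star$ differ by at most $2\eta$. So $\|M(x)-M^\star\|\le3\eta$ and
$\|M(x)-\widetilde M\|\le4\eta$.

Let $E_k=M^{(k)}-M(x)\in\mN$, so that $\|E_0\|\le5\eta$. Since $h$ is a
homogeneous quadratic map,
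\[
E_{k+1}=\big(h'(M^{(k)})|_{\mN}\big)^{-1}h(E_k).
\]
Lemma~\ref{lem:local}(a) gives $\|E_{k+1}\|\le3\|E_k\|^2/\gamma$. As
$\eta\le\gamma/30$, the errors decrease, the iterates stay in $\mB$, and
$\|E_k\|\le2^{-2^k}$.

All these tuples have norms at most $2^\ell$, because $2^\ell\ge K^C$.
Multiplication by $\Delta$ clears the denominators of $D$ in \eqref{eq:D}.
So $\Delta$ and $\Delta\cdot D$ are bounded by $2^b$ on the ball of radius
$2^{\ell+1}$, for some $b\le\ell(dr)^{O(1)}$. The map $\Delta\cdot D$
extends holomorphically across $\{\Delta=0\}$ by Riemann's extension
theorem. By Cauchy's estimate, both maps have Lipschitz constant at most
$2^b$ on the ball of radius $2^\ell$. Define
\[
\psi(x)=b-\log_2|\Delta(M(x))|\ \ge0 .
\]
Suppose $\psi=\psi(x)$ is finite. Then $D(M(x))=M(x)$. If
$\|E_k\|\le2^{-\psi-1}$, then $|\Delta(M^{(k)})|\ge2^{b-\psi-1}$. Writing
$D=(\Delta\cdot D)/\Delta$, we get
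\[
\|D(M^{(k)})-M(x)\|\le(2^{\psi+1}+2^{2\psi+1})\|E_k\|\le2^{2\psi+2}\|E_k\|.
\]
The stopping test holds when this is at most $\eta$. So Step~4 stops no
later than the first $k$ with $2^k\ge2\psi+2+\ell$.

It remains to bound the mean of $\psi$. Lemma~\ref{lem:disc} gives a point
$M^+\in\mC$ within $\eta$ of $M^\star$. This point is $M(x_0)$ for some
$x_0$ with $\|x_0\|\le2\eta$, and $\psi(x_0)\le\ell\,2^{(dr)^{O(1)}}$. The
function $\psi$ is superharmonic, since $\Delta(M(x))$ is holomorphic. So
its mean over the ball of radius $3\eta$ about $x_0$ is at most $\psi(x_0)$.
That ball contains the ball from which $x$ is drawn, and $\psi\ge0$. Hence
\[
\mathbb E\,\psi(x)\le9^{\dim\mT}\psi(x_0)\le\ell\,2^{(dr)^{O(1)}}.
\]
In particular, $\psi(x)$ is finite almost surely. By concavity of the
logarithm, the expected number of Newton steps is at most
\[
1+\log_2(2\,\mathbb E\psi+2+\ell)\le(dr)^{O(1)}+\log_2\ell .
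\]
Every iteration of Steps~3 and~4 costs $N^{O(1)}$ operations, as $d,r\le N$.
\end{proof}

Suppose the hypotheses of \cite[Theorem~5.2]{NWZ} hold for $\mX$. Their
condition (ii) gives $\alpha>0$. Their condition (iv) says that a
combination of the generating matrices has distinct eigenvalues. Such a
matrix is nonderogatory, so $\gamma>0$ by Corollary~\ref{cor:reg}. Thus
Theorem~\ref{thm:main} applies. With $\eta=K^{-C}\tau$, it replaces their two
$O(\eps)$ estimates by
\[
\|\mF-\mX^{out}\|\le\eps+\tau,\qquad\|\mX-\mX^{out}\|\le2\eps+\tau .
\]
In Theorem~\ref{thm:main} a positive tolerance cannot be avoided, because
$\mX^\star$ may have rank larger than $r$.

\subsection{Approximations with bounded terms}

The projectors in Step~4 may be extremely large. If a unit vector $\xi$ is
given for which $M[\mX]_\xi$ is nonderogatory, we can use the following step
instead.

\begin{itemize}
\item[Step~$4'$] Let $\rho=1+\|\widetilde M_\xi\|_2$. Draw $E$ as in
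Theorem~\ref{thm:BKMS}, and compute the eigenprojectors $P_1,\ldots,P_r$ of
$Z=\widetilde M_\xi+\eta E$. Repeat until
\begin{equation}\label{eq:accept}
\|E\|\le2\sqrt r,\qquad \sum_s\|P_s\|^2\le16r^2\rho^2/\eta^2 .
\end{equation}
For each $a$, choose the numbers $\lambda_{a,s}$ that minimize
$\|\widetilde M_a-\sum_s\lambda_{a,s}P_s\|$.
\end{itemize}

The last operation is the orthogonal projection onto the commutant of $Z$.
In contrast, \cite[Algorithm~5.1]{NWZ} takes diagonal entries in an
eigenbasis. That is an oblique projection, and its norm is unbounded near a
Jordan block.

\begin{theorem}\label{thm:bounded}
Let $\mX\in\sigma_r$ satisfy $\|\mX\|\le1$ and condition {\rm(i)} of
Theorem~\ref{thm:main}. Let $\xi$ be a unit vector with
$\delta:=\min\{1,\delta(M[\mX]_\xi)\}>0$, and put $K=N/(\alpha\delta)$.
There is a constant $C$, depending only on $m$, such that for
$\|\mF-\mX\|\le K^{-C}$ and $0<\eta\le K^{-C}$ the conclusions of
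Theorem~\ref{thm:main} hold with Step~$4'$ in place of Step~4. Moreover, the
terms $\mX_1,\ldots,\mX_r$ of $\mX^{out}$ satisfy
\[
\|\mX_1\|+\cdots+\|\mX_r\|\le K^C/\eta .
\]
\end{theorem}

\begin{proof}
We use $\lesssim$ with the present $K$, and keep the notation of the
previous proof. By \eqref{eq:gen}, $\|M^0\|\le\sqrt m/\alpha$. So
Corollary~\ref{cor:reg} gives $1/\gamma\lesssim1$. The previous proof
therefore applies up to \eqref{eq:close} and the uniqueness of $\mX^\star$.

The matrix $Z$ has distinct eigenvalues almost surely. Since
$\mathbb E\|E\|^2=r$, the first test in \eqref{eq:accept} fails with
probability at most $1/4$. When it holds, all eigenvalues of $Z/\rho$ lie in
the open disc of radius $2$. Apply Theorem~\ref{thm:BKMS} to
$\widetilde M_\xi/\rho$, with $t=\eta/\rho$ and this disc. By Markov's
inequality, each draw passes both tests with probability at least $1/2$.

For an accepted draw, $\|Z-M^0_\xi\|\lesssim\eps+\eta$. Apply
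Theorem~\ref{thm:corona} to $M^0_\xi$ and perturb the singular values. For
large $C$ this gives $1/s_{r^2-r}(\ad_Z)\lesssim1$. Next, $Z$ and
$\widetilde M_a$ are at distance $\lesssim\eta$ from the commuting matrices
$M^\star_\xi$ and $M^\star_a$. So $\|[Z,\widetilde M_a]\|\lesssim\eta$. The
kernel of $\ad_Z$ is spanned by the $P_s$. Hence
\[
\Big\|\widetilde M_a-\sum_s\lambda_{a,s}P_s\Big\|
\le\frac{\|[Z,\widetilde M_a]\|}{s_{r^2-r}(\ad_Z)}\lesssim\eta .
\]
With \eqref{eq:close}, this gives $\|\mX^{out}-\mX^\star\|\lesssim\eta$.
The numbers $\lambda_{a,s}$ are the eigenvalues of $\sum_s\lambda_{a,s}P_s$,
so $|\lambda_{a,s}|\lesssim1$. By \eqref{eq:terms},
$\|\mX_s\|\lesssim\|p_s\|\|q_s\|=\|P_s\|$. Now use \eqref{eq:accept}.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{exmp}\label{ex:fail}
The algorithm of \cite{NWZ} does not admit a uniform bound of our kind. Let
$r=2$ and $0<t\le1$. Let $\mF\in\bbC^{3\times3\times3}$ have the slices
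\[
\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
Z_t=\begin{bmatrix}0&1\\t&0\end{bmatrix},\qquad
\begin{bmatrix}0&0\\t&0\end{bmatrix},
\]
each padded with zeros. Let $\mX$ be obtained by setting the third slice to
zero. Then $\mX$ has rank $2$ and $\eps=t$. Fix weights $\xi_2,\xi_3$ for the
last two slices, with $\xi_2\ne0$ and $\xi_2+\xi_3\ne0$. Put
$\nu=\xi_3/\xi_2$ and $t'=(1+\nu)t$.

That algorithm diagonalizes a multiple of $Z_{t'}$, whose eigenprojectors
are $(I\pm Z_{t'}/\sqrt{t'})/2$. Its third decomposing vectors are therefore
\[
\Big(1,\ \pm\frac{(2+\nu)t}{2\sqrt{t'}},\ \pm\frac{t}{2\sqrt{t'}}\Big).
\]
So every third-mode fiber $y$ of its output satisfies $y_2=(2+\nu)y_3$. But
$\mF_{1,2,:}=(0,1,0)$. The error is at least $(1+|2+\nu|^2)^{-1/2}$, although
$\eps=t\to0$. On the other hand, the first slice is fixed and
$\delta(Z_t)\ge1$. After scaling, Theorem~\ref{thm:bounded} applies with a
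radius independent of $t$. See \cite{BBV} for other instabilities of pencil
based methods.
\end{exmp}

\begin{exmp}\label{ex:hankel}
Let $Z$ be any $r\times r$ companion matrix, with ones on the superdiagonal
and coefficients in the last row. The first $r-1$ rows of $\zeta I-Z$ form a
bidiagonal matrix. Its squared singular values are
$1+|\zeta|^2-2|\zeta|\cos(k\pi/r)$ for $1\le k<r$. Hence
\begin{equation}\label{eq:comp}
\delta(Z)\ge\sin(\pi/r)\ge2/r,
\end{equation}
wherever the eigenvalues lie.

Now let $\mX_{i_1,\ldots,i_m}=f(i_1+\cdots+i_m)$, where $f$ satisfies a monic
linear recurrence of order $r$. Perturbing the recurrence to have simple
nonzero roots shows that $\mX\in\sigma_r$. If $\alpha>0$, then $M_{3,2}$ is
the companion matrix of the recurrence. So, for $\|\mX\|\le1$,
Theorem~\ref{thm:bounded} holds with a radius polynomial in $\alpha/N$
alone. The roots may be arbitrarily close or equal.
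\end{exmp}

\begin{exmp}\label{ex:cyc}
Let $Z$ be the companion matrix of $x^r-t$, with $|t|\le1$. Let
$\mX\in\bbC^{r\times r\times r}$ have the slices $Z^{k}/r$ for $0\le k<r$.
Then $\|\mX\|\le1$ and $\alpha=1/r$. By \eqref{eq:comp}, the number $K$ in
Theorem~\ref{thm:bounded} is at most $r^5$ for every $t$. For $t\ne0$, the
first decomposing matrix has the columns $(1,\lambda,\ldots,\lambda^{r-1})$
with $\lambda^r=t$. Its condition number is $|t|^{-(r-1)/r}$, which is
unbounded.

The case $t=0$ shows that our bound on the terms has the right exponent. Let
$\mY=\mY_1+\cdots+\mY_r$ be any sum of rank-$1$ tensors with
$\|\mY-\mX\|\le\tau$. Let $\tau\to0$, with constants depending on $r$. The
first two slices of $\mY$ satisfy
\[
Z+O(\tau)=Y_2Y_1^{-1}=\sum_s\lambda_sP_s .
\]
Here $P_s$ is the first slice of $\mY_s$ times $Y_1^{-1}$, and these
matrices are complementary projectors. Since $Z$ is nilpotent,
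$|\lambda_s|=O(\tau^{1/r})$. But $\sum_s\lambda_s^{r-1}P_s$ tends to
$Z^{r-1}\ne0$. Therefore $\sum_s\|\mY_s\|\ge c_r\,\tau^{-1+1/r}$ for some
$c_r>0$.
\end{exmp}

\begin{exmp}
Theorem~\ref{thm:main} also covers tuples with no nonderogatory combination.
Let $r=2^d$ with $d\ge2$, and let $J$ be the nilpotent $2\times2$ Jordan
block. Let $M_a$ be the Kronecker product with $J$ in position $a$ and $I_2$
in the other $d-1$ positions. Perturbing $J$ shows that $M\in\mC$. Every
combination of the $M_a$ is nilpotent of index at most $d+1<r$, so it is
derogatory.

The map $c'(M)$ is the second differential in the tensor product of $d$
copies of the two-term complex $\ad_J$. By the K\"unneth formula, the
cohomology has dimension $r$ in degree zero and $dr$ in degree one. So
$\ker c'(M)$ has dimension $r^2-r+dr$, and $M$ is regular. The Laplacians of
the factors add, and both nonzero singular values of $\ad_J$ equal $\sqrt2$.
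Hence $\gamma(M)=1$. For the normalized tensor with slices
$I,M_1,\ldots,M_d$, the radius in Theorem~\ref{thm:main} is again
$r^{-O(1)}$.
\end{exmp}

\section{Conclusions}\label{sec:con}

Generating matrices remain good coordinates on $\sigma_r$ when the
decomposing vectors do not. Using them, we compute rank-$r$ approximations
that are optimal up to any tolerance. The neighborhood in which this works
depends on neither eigenvalue gaps nor the conditioning of a decomposition.
When a combination of the generating matrices is nonderogatory, its distance
to the derogatory matrices controls both the radius and the size of the
terms. We have not treated irregular tuples, ranks beyond
$\min(n_1,N_3,\ldots,N_m)$, or rounding errors. In particular, Step~4 may
need very high precision in the cases where Step~$4'$ is not available.

\end{document}
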